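# Non-existence of geodesics on the manifold of Hölder equilibrium probabilities, and the lifespan of Markov geodesics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be the shift on $d\ge2$ symbols or a $C^{1+\alpha}$ expanding map of the circle, and let $\mathcal N$ be the manifold of Hölder equilibrium probabilities with the asymptotic variance metric. Lopes and Ruggiero stated that $\mathcal N$ has local geodesics in all directions when the kernel of the Ruelle operator has a Fourier-like basis. We show that this statement is false. Every critical curve of the energy that is of class $H^1$ for the Hölder norm is constant, and the Levi-Civita derivative exists for no pair of nonzero tangent vectors.

For the shift we then prove an existence theorem that replaces it and needs no basis. Truncate a Hölder initial condition $(A,X)$, $X\neq0$, to its first $n$ coordinates. The resulting geodesic of the manifold of Markov probabilities lives for a time at least $(2-o(1))/(n\beta)$, where $\beta$ is the largest ergodic average of $-X$. We find its asymptotic form explicitly, and the limiting velocity blows up at exactly that time. For a family of Bernoulli initial conditions, the lifespan itself is asymptotic to $2/(n\beta)$.

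## 1. Introduction

The asymptotic variance makes the set of Hölder equilibrium probabilities an infinite dimensional Riemannian manifold. This structure was introduced by Giulietti, Kloeckner, Lopes and Marcon [GKLM]. After division by the entropy it becomes the pressure metric of McMullen [M]. The metric is weak, since the tangent spaces are not complete for it, so the usual existence theory for geodesics does not apply.

The first part of this paper (Sections 2 and 3) determines all geodesics of this manifold. The second part (Sections 4 to 6) describes the geodesics of its Markov submanifolds as the memory tends to infinity.

To state the results, let $T:M\to M$ be the shift on $\{1,\dots,d\}^{\mathbb N}$ or a $d$ to $1$ expanding circle map of class $C^{1+\alpha}$. Let $\mathrm{Hol}$ be the space of $\alpha$-Hölder functions, with norm $\|\cdot\|_\alpha$. Put
$$\mathscr L_Af(x)=\sum_{Ty=x}e^{A(y)}f(y),\qquad S_nf=\sum_{k=0}^{n-1}f\circ T^k .$$
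The manifold $\mathcal N$ consists of the potentials $A\in\mathrm{Hol}$ with $\mathscr L_A1=1$, each identified with its equilibrium probability $\mu_A$. Its tangent space is $T_A\mathcal N=\ker\mathscr L_A$, and the metric is $\langle X,Y\rangle_A=\int XY\,d\mu_A$, with norm $|X|$. We write $\Pi:\mathrm{Hol}\to\mathcal N$ for the normalization map.

The main theorem of Lopes and Ruggiero [LR1, Theorem 1.2] assumes that $\ker\mathscr L_A$ has a uniformly bounded orthonormal basis, called Fourier-like. It asserts that every unit vector based near $A$ is tangent to a local geodesic. For two symbols, [LR1] also asserts that any two points are joined by a geodesic. The same authors study curvature in [LR2]. We know of no later work that extends or corrects these existence statements.

Weak metrics can fail to have a Levi-Civita connection; see [BBM] and [S, Example 4.3.7]. We therefore use a notion of geodesic that needs no connection, as in [L].

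**Definition 1.1.** Let $\gamma:I\to\mathcal N$ be a curve of the form $\gamma(t)=\gamma(t_0)+\int_{t_0}^tX_s\,ds$, with $X$ in the Bochner space $L^2_{loc}(I;\mathrm{Hol})$. We call $\gamma$ a *weak geodesic* if the energy $\frac12\int|\dot\gamma|^2dt$ is stationary at $\epsilon=0$ under every variation $\Pi(\gamma(t)+\epsilon\chi(t)f)$, where $f\in\mathrm{Hol}$ and $\chi$ is smooth with compact support in the interior of $I$.

Every geodesic in the sense of [LR1] is a weak geodesic (Subsection 2.2). Our first result is:

**Theorem 1.2.** *For every $T$ as above:*

1. *Every weak geodesic of $\mathcal N$ is constant. The same holds for the pressure metric.*
2. *If $X,Y$ are $C^1$ vector fields, both nonzero at $A\in\mathcal N$, then the Levi-Civita derivative $\nabla_XY$ of the variance metric does not exist at $A$, not even as an element of $L^1(\mu_A)$.*

So the conclusion of [LR1, Theorem 1.2] fails at every point and in every direction. Example 2.3 gives a short independent check in a case where its hypothesis holds.

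The method of [LR1] is to pass to the limit from finite dimensional submanifolds. For the shift we can say what happens to the most natural such approximation. Write $\|f\|_\alpha=\|f\|_\infty+\sup_k\theta^{-k}\mathrm{var}_kf$, where $\theta\in(0,1)$ and $\mathrm{var}_kf$ is the largest oscillation of $f$ on a cylinder of length $k$. Let $F_n$ be the space of functions of $x_1,\dots,x_n$, and put
$$\mathcal N_n=\mathcal N\cap F_n,\qquad f^{(n)}(x)=f(x_1,\dots,x_n,1,1,\dots).$$
Then $\mathcal N_n$ is the manifold of positive Markov probabilities of order $n-1$. Its induced metric is the Fisher metric for Markov chains. Nagaoka [N] describes the geodesics of the two flat connections associated with that metric; here we deal with the Riemannian geodesics.

Fix $A\in\mathcal N$ and $0\ne X\in T_A\mathcal N$. Then $A^{(n)}\in\mathcal N_n$, and $X^{(n)}$ is tangent to $\mathcal N_n$ at $A^{(n)}$. Let $\gamma_n:[0,\tau_n)\to\mathcal N_n$ be the unique maximal forward geodesic of $\mathcal N_n$ with these initial data. Define
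$$\beta=\max\Big\{-\int X\,d\nu:\ \nu\text{ a $T$-invariant probability}\Big\}>0,\qquad s_*=2/\beta .$$

**Theorem 1.3.** *Let $T$ be the shift, let $A,X$ be as above, and let $0<s<s_*$.*

1. *There is $C$ such that, for all large $n$, we have $\tau_n>s/n$ and the following holds. For $0\le t\le s/n$, with $\delta_t=1+\frac t2S_nX^{(n)}$,*
$$\Big\|\gamma_n(t)-A^{(n)}-\frac{tX^{(n)}}{\delta_t}\Big\|_\infty\le Ct^2,\qquad \Big\|\dot\gamma_n(t)-\frac{X^{(n)}}{\delta_t^2}\Big\|_\infty\le Ct,$$
$$\sup_x\Big|\frac{\mu_{\gamma_n(t)}[x_1\dots x_n]}{\mu_{\gamma_n(0)}[x_1\dots x_n]}-\delta_t(x)^2\Big|\le Ct .$$
2. *We have $\lim_n\|\dot\gamma_n(s/n)\|_\infty=\|X\|_\infty(1-s/s_*)^{-2}$, which tends to infinity as $s\uparrow s_*$.*
3. *For each $r>0$ there is $C_r$ such that, for large $n$, the first time at which $\|\gamma_n(t)-\gamma_n(0)\|_\alpha=r$ lies between $C_r^{-1}\theta^{n/2}$ and $C_r\theta^{n/2}$.*

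Negative times are covered by replacing $X$ with $-X$. Our last result shows that the bound $\liminf n\tau_n\ge s_*$ is optimal.

**Theorem 1.4.** *There is $\eta_0>0$ with the following property. Let $M=\{0,1\}^{\mathbb N}$ and $0<\eta\le\eta_0$. Let $\mu_A$ be the Bernoulli probability with $\mu_A[1]=\eta$, and let $X=\eta-x_1$. Then*
$$\lim_{n\to\infty}n\tau_n=s_*=\frac2{1-\eta}.$$

We do not claim that $n\tau_n\to s_*$ for all initial data.

Theorem 1.2(1) comes from a balance law. Along a geodesic, the signed measure $\dot\gamma\,\mu_\gamma$ is continuous in total variation, whereas distinct equilibrium probabilities are mutually singular. In $\mathcal N_n$ the same law is only tested on cylinders of length $n$, and it leads to Theorem 1.3.

## 2. Preliminaries for the geodesic problem in $\mathcal N$

### 2.1. Facts from Thermodynamic Formalism

Let $P$ be the pressure and let $\mathcal C=\{c+g-g\circ T:\ c\in\mathbb R,\ g\in\mathrm{Hol}\}$. We write $\mu(f)=\int f\,d\mu$. The following facts are standard; see [PP] and [GKLM, Theorems A, C, D and Corollary B].

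**Lemma 2.1.** *Let $A\in\mathcal N$.*

1. *The probability $\mu_A$ is ergodic, has full support and is fixed by $\mathscr L_A^*$. The map $A\mapsto\mu_A$ is injective on $\mathcal N$, so distinct points of $\mathcal N$ give mutually singular probabilities.*
2. *There are $C$ and $\lambda<1$, locally uniform in $A$, such that $\|\mathscr L_A^kf-\mu_A(f)\|_\alpha\le C\lambda^k\|f\|_\alpha$.*
3. *The maps $P$ and $\Pi$ are analytic, $D_BP(f)=\mu_B(f)$, and $\Pi$ identifies $\mathrm{Hol}/\mathcal C$ with $\mathcal N$. The derivative $Q_A:=D_A\Pi$ is the projection onto $\ker\mathscr L_A$ along $\mathcal C$.*
4. *The form $\langle f,g\rangle_B:=D^2_BP(f,g)$ depends only on the classes of $B,f,g$ modulo $\mathcal C$, and $\langle f,g\rangle_A=\int Q_Af\,Q_Ag\,d\mu_A$.*

In particular $u\mapsto\mu_{A+uX}(X)$ vanishes at $0$ with derivative $|X|^2$. This shows that $\beta>0$.

Put $R_Af=\sum_{k\ge0}(\mathscr L_A^kf-\mu_A(f))$. Then
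$$Q_Af=\sum_{k\ge0}\big(\mathscr L_A^kf-(\mathscr L_A^{k+1}f)\circ T\big)=f-\mu_A(f)+R_A\mathscr L_Af-(R_A\mathscr L_Af)\circ T. \tag{2.1}$$
Indeed, the last two expressions agree, the first lies in $\ker\mathscr L_A$, and the second lies in $f+\mathcal C$. For $Z\in T_A\mathcal N$ we get
$$\int (g\circ T)\,Z\,d\mu_A=0,\qquad \langle f,Z\rangle_A=\int Q_Af\cdot Z\,d\mu_A=\sum_{j\ge0}\int f\cdot Z\circ T^j\,d\mu_A. \tag{2.2}$$
Hence, for tangent vectors $U,V$ and $j\ne k$, the functions $U\circ T^j$ and $V\circ T^k$ are orthogonal in $L^2(\mu_A)$.

### 2.2. The equation of geodesics

Let $\Theta_B=D_B^3P$. In the chart $\mathrm{Hol}/\mathcal C$ the metric is the Hessian of $P$. The Koszul formula therefore reads
$$\langle\nabla_XY,Z\rangle_A=\langle D_AY(X),Z\rangle_A+\tfrac12\Theta_A(X,Y,Z). \tag{2.3}$$

Along a curve $\gamma$ we write $X_t=\dot\gamma(t)$ and abbreviate the subscript $\gamma(t)$ to $t$. The first variation in Definition 1.1 equals
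$$\int\Big(\dot\chi\,\langle X_t,f\rangle_t+\tfrac12\chi\,\Theta_t(X_t,X_t,f)\Big)dt .$$
So $\gamma$ is a weak geodesic exactly when, in the sense of distributions,
$$\frac d{dt}\langle X_t,f\rangle_t=\tfrac12\Theta_t(X_t,X_t,f)\qquad\text{for all }f\in\mathrm{Hol}. \tag{2.4}$$
For a $C^2$ curve this says that $\langle\ddot\gamma,f\rangle_t+\frac12\Theta_t(\dot\gamma,\dot\gamma,f)=0$. By (2.3), this is the equation $\nabla_{\dot\gamma}\dot\gamma=0$ of [LR1]. Since $\Pi(F_n)=\mathcal N_n$, the geodesics of $\mathcal N_n$ satisfy (2.4) for $f\in F_n$.

### 2.3. On the third derivative of the pressure

**Lemma 2.2.** *For $X,Y,Z\in T_A\mathcal N$,*
$$\Theta_A(X,Y,Z)=\langle XY,Z\rangle_A+\langle\mathscr L_A(XZ),Y\rangle_A+\langle\mathscr L_A(YZ),X\rangle_A .$$

*Proof.* Let $A_u=\Pi(A+uZ)$. The function $X_u=X-(\mathscr L_{A_u}X)\circ T$ is tangent at $A_u$. At $u=0$ it equals $X$ and has derivative $-\mathscr L_A(XZ)\circ T$. Define $Y_u$ in the same way, and differentiate
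$$\langle X_u,Y_u\rangle_{A_u}=\int X_uY_u\,d\mu_{A_u}$$
at $u=0$. The left side gives
$$\Theta_A(X,Y,Z)-\langle\mathscr L_A(XZ),Y\rangle_A-\langle X,\mathscr L_A(YZ)\rangle_A .$$
On the right side, the derivatives of $X_u$ and $Y_u$ contribute nothing by (2.2), and the derivative of the measure gives $\langle XY,Z\rangle_A$. ∎

**Example 2.3.** Take $M=\{0,1\}^{\mathbb N}$, $A=-\log2$ and $\xi_j=(-1)^{x_j}$. The finite products of distinct $\xi_j$ that contain $\xi_1$ form a Fourier-like basis of the kernel. Let $X=\xi_1$ and $Z_k=\xi_1\xi_k$ for $k\ge2$.

The probability $\mu_{A+uX}$ is Bernoulli, and $\mu_{A+uX}(Z_k)=\tanh^2u$. Hence $\Theta_A(X,X,Z_k)=2$. A $C^2$ geodesic tangent to $X$ would satisfy $\langle\ddot\gamma(0),Z_k\rangle_A=-1$ for all $k\geq2$. The $Z_k$ are orthonormal, so this contradicts Bessel's inequality.

This also explains why the limit argument in [LR1, Section 3] fails. That argument bounds the coefficients of the finite dimensional systems one at a time. Here each of the coefficients above has modulus $1$, but $m$ of them form a vector of norm $\sqrt m$.

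## 3. The non-existence of geodesics in $\mathcal N$

### 3.1. A balance law for the momentum

**Proposition 3.1.** *Let $\gamma$ be a weak geodesic. There is a set $I_0\subset I$ of full measure such that, for all $s,t\in I_0$ and $f\in\mathrm{Hol}$,*
$$\int fX_t\,d\mu_t-\int fX_s\,d\mu_s=\frac12\int_s^t\!\!\int f\,Q_r(X_r^2)\,d\mu_r\,dr. \tag{3.1}$$
*For a geodesic of $\mathcal N_n$, (3.1) holds for all $s,t$ and all $f\in F_n$.*

*Proof.* The maps $t\mapsto\langle X_t,\cdot\rangle_t$ and $t\mapsto\frac12\Theta_t(X_t,X_t,\cdot)$ are locally Bochner integrable with values in $\mathrm{Hol}^*$. By (2.4), the first agrees on a set $I_0$ of full measure with an indefinite integral $p_t$ of the second. We may assume that $\gamma$ is differentiable on $I_0$ with derivative $X_t$, so that $\mathscr L_tX_t=0$ there.

Fix $f$ and put $Z_t=f-(\mathscr L_tf)\circ T\in\ker\mathscr L_t$. This curve is locally absolutely continuous in $\mathrm{Hol}$, and for $t\in I_0$
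$$\dot Z_t=-\mathscr L_t(X_tf)\circ T=-\mathscr L_t(X_tZ_t)\circ T,\qquad p_t(Z_t)=\int fX_t\,d\mu_t .$$
By the product rule and Lemma 2.2, for almost every $t$,
$$\frac d{dt}p_t(Z_t)=\tfrac12\Theta_t(X_t,X_t,Z_t)-\langle X_t,\mathscr L_t(X_tZ_t)\rangle_t=\tfrac12\langle X_t^2,Z_t\rangle_t .$$
By (2.2), the last term equals $\frac12\int f\,Q_t(X_t^2)\,d\mu_t$. Integrating gives (3.1).

In $\mathcal N_n$ the same computation applies, because $Z_t\in F_n$ when $f\in F_n$. ∎

### 3.2. Weak geodesics are constant

*Proof of Theorem 1.2(1).* Consider the signed measures $m_t=X_t\mu_t$. Hölder functions are dense in $C(M)$. So (3.1) gives, for $s,t\in I_0$ in a compact subinterval of $I$,
$$\|m_t-m_s\|_{TV}\le C\Big|\int_s^t\|X_r\|_\alpha^2\,dr\Big| . \tag{3.2}$$

Suppose that $X_t\ne0$ for some $t\in I_0$. Then $\gamma(s)\ne\gamma(t)$ for all $s\ne t$ close to $t$. Hence $\mu_s\perp\mu_t$, and
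$$\|m_t-m_s\|_{TV}\ge\int|X_t|\,d\mu_t .$$
The right side is positive because $\mu_t$ has full support. Letting $s\to t$ within $I_0$ contradicts (3.2). Thus $X_t=0$ almost everywhere, and $\gamma$ is constant.

The pressure metric is $\kappa\langle\cdot,\cdot\rangle$, where $1/\kappa(B)=P(B)-D_BP(B)>0$ is the entropy of $\mu_B$. We have $D_B\kappa(f)=\kappa^2\langle B,f\rangle_B$, so (2.4) becomes
$$\frac d{dt}\big(\kappa_t\langle X_t,f\rangle_t\big)=\tfrac12\kappa_t\Theta_t(X_t,X_t,f)+\tfrac12\kappa_t^2|X_t|^2\langle\gamma(t),f\rangle_t .$$
The proof of Proposition 3.1 now gives (3.1) with $\kappa X$ in place of $X$ on the left, and with $Q_r\big(\kappa_rX_r^2+\kappa_r^2|X_r|^2\gamma(r)\big)$ on the right. Hence (3.2) holds for $m_t=\kappa_tX_t\mu_t$, and we conclude as before. ∎

### 3.3. The absence of a Levi-Civita connection

*Proof of Theorem 1.2(2).* We omit the subscript $A$. By (2.2) and (2.3), it is enough to show that no $F\in L^1(\mu)$ satisfies $\Theta(X,Y,Z)=\int FZ\,d\mu$ for all tangent $Z$.

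The functions $Z_k=X\cdot(Y\circ T^k)$, $k\ge1$, are tangent. The functions $Y\circ T^k$ are orthogonal and uniformly bounded, so $\int FZ_k\,d\mu\to0$ for every $F\in L^1(\mu)$. It therefore suffices to prove the following.

**Claim.** $\Theta(X,Y,Z_k)\to|X|^2|Y|^2+\langle X,Y\rangle^2>0$.

Let $g\in\mathrm{Hol}$, put $g_0=g-\mu(g)$, and let $U,V$ be tangent. By (2.2),
$$\langle\mathscr L(g\cdot U\circ T^k),V\rangle=\mu(g)\langle U,V\rangle+\sum_{j\ge1}\int g_0\,(U\circ T^k)(V\circ T^j)\,d\mu .$$
For $j\le k$ the last integral equals $\int\mathscr L^{k-j}(V\mathscr L^jg_0)\,U\,d\mu$. This is $O(\lambda^k)$ by Lemma 2.1(2), since $\mu(g_0)=\mu(U)=0$. In the same way, the integral is $O(\lambda^j)$ for $j>k$. So the sum tends to $0$ as $k\to\infty$.

Apply this to the last two terms in Lemma 2.2, with $(g,U,V)=(X^2,Y,Y)$ and $(XY,Y,X)$. The remaining term is $\int Q(XY)Z_k\,d\mu$, which tends to $0$. This proves the Claim. ∎

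## 4. On the manifolds of Markov probabilities with long memory

From now on $T$ is the shift and $n\ge2$. For $B\in\mathcal N_n$ we have $\mathscr L_BF_n\subset F_{n-1}$, hence $Q_BF_n\subset F_n$. Moreover,
$$e^{B(x)}=\mu_B[x_1\dots x_n]/\mu_B[x_2\dots x_n]. \tag{4.1}$$

### 4.1. A system of equations for Markov geodesics

We use two classical devices: the square root of a probability vector, as in Fisher–Rao geometry, and time reversal. See [WW] for the role of the latter in the geometry of Markov chains.

For $f\in F_n$ put $f^\dagger(x)=f(x_n,\dots,x_1)$. Reversing words shows that $P(f^\dagger)=P(f)$. Set $B^*=\Pi(B^\dagger)$ for $B\in\mathcal N_n$. Differentiating once gives $\mu_{B^*}(f^\dagger)=\mu_B(f)$. Differentiating twice and using (4.1), we see that $B\mapsto B^*$ is an isometric involution of $\mathcal N_n$.

For a geodesic $\gamma$ of $\mathcal N_n$, define
$$\rho_t(x)=\frac{\mu_t[x_1\dots x_n]}{\mu_0[x_1\dots x_n]},\qquad\varphi_t=\sqrt{\rho_t},\qquad v_t=\frac{\dot\rho_t}{\rho_t},$$
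$$\psi_t=R_t\mathscr L_t(X_t^2)\in F_{n-1},\qquad c_t=\int v_t^2\,d\mu_t=4\int\dot\varphi_t^2\,d\mu_0 .$$
A star marks the same objects for the geodesic $\gamma^*$. Thus $\rho^*=\rho^\dagger$.

**Proposition 4.1.** *Along a geodesic of $\mathcal N_n$,*
$$\frac d{dt}(\rho_tX_t)=\tfrac12\rho_t\,Q_t(X_t^2), \tag{4.2}$$
$$4\ddot\varphi_t=\big(\psi_t+(\psi_t^*)^\dagger-c_t\big)\varphi_t. \tag{4.3}$$

*Proof.* Equation (4.2) is (3.1) applied to indicators of cylinders of length $n$.

For (4.3), put
$$u=\frac d{dt}\log\mu_t[x_1\dots x_{n-1}],\qquad h=2\dot u+u^2,\qquad H=2\dot v+v^2=4\ddot\varphi/\varphi .$$
By (4.1), $X=v-u\circ T$. Hence, by (4.2) and (2.1),
$$H-h\circ T=2\dot X+2vX-X^2=Q(X^2)-X^2=\psi-\psi\circ T-|X|^2 .$$
Let $\phi(x)=\psi^*(x_{n-1},\dots,x_1)$, so that $(\psi^*)^\dagger=\phi\circ T$. Writing the previous identity for $\gamma^*$ and applying $\dagger$, we get
$$H-h=\phi\circ T-\phi-|X|^2 .$$
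Subtracting the two identities shows that $h-\psi-\phi$ is $T$-invariant, hence constant in $x$. So $H-\psi-\phi\circ T$ is constant in $x$.

Both $\psi$ and $\phi\circ T$ have zero mean for $\mu_t$. Since $H=2\ddot\rho/\rho-v^2$, the mean of $H$ is $-c_t$. This identifies the constant. ∎

### 4.2. Bounds that are uniform in the memory

Let $\mathcal K\subset\mathcal N$ be compact in $\mathrm{Hol}$. For $A\in\mathcal K$ and a word $w$ of length $k$, put $g_w(y)=e^{S_kA(wy)}/\mu_A[w]$. The standard bounded distortion estimate gives
$$\mu_A(g_w)=1,\qquad g_w\ge1/C,\qquad\|g_w\|_\alpha\le C, \tag{4.4}$$
where $C$ depends only on $\mathcal K$.

Let $\mathrm{osc}_jf$ be the supremum of $|f(x)-f(y)|$ over pairs $x,y$ that differ only in the $j$-th coordinate.

**Lemma 4.2.** *Given $\mathcal K$ and $K>0$, there is $C$ such that the following holds for every $n$. If $A\in\mathcal K\cap\mathcal N_n$, $B\in\mathcal N_n$, $\|B-A\|_\infty\le K/n$ and $f\in F_n$, then*

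1. $\|R_Bf\|_\infty+\|Q_Bf\|_\infty\le Cn\|f\|_\infty$;
2. $\|Q_Bf\|_\infty\le C\sum_j\mathrm{osc}_jf$.

The proof is in the Appendix.

### 4.3. The asymptotic form of the geodesics

*Proof of Theorem 1.3(1).* The statement does not involve the Hölder norm. We may therefore decrease the Hölder exponent and assume that $A^{(n)}\to A$ and $X^{(n)}\to X$ in $\mathrm{Hol}$. Write $\gamma=\gamma_n$, so that $X_0=X^{(n)}$. Constants may depend on $A,X,s$, but not on $n$ or $t$. The symbol $O(\cdot)$ refers to the sup norm.

**Claim 1.** The initial data of $\gamma^*$ also converge in $\mathrm{Hol}$ as $n\to\infty$.

For $f\in\mathrm{Hol}$ put $f_k=f^{(k)}-f^{(k-1)}\in F_k$, and let
$$\bar f(x)=f^{(0)}+\sum_{k\ge1}f_k(x_k,\dots,x_1).$$
Since $\|f_k\|_\infty\le\mathrm{var}_{k-1}f$, the linear map $f\mapsto\bar f$ is bounded on $\mathrm{Hol}$. If $f\in F_n$, then $f^\dagger$ is obtained from this sum by composing its $k$-th term with $T^{n-k}$. So $f^\dagger-\bar f\in\mathcal C$. Hence $\gamma^*(t)=\Pi(\overline{\gamma(t)})$, and the Claim follows because $\Pi$ is analytic.

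**Claim 2.** $v_0=S_nX_0+O(1)$.

For a word $w$ of length $n$, differentiate $\mu_t[w]=\int e^{S_n\gamma(t)(wy)}\,d\mu_t(y)$ at $t=0$. This gives
$$v_0(w)=\int S_nX_0(wy)\,g_w(y)\,d\mu_0(y)+\langle g_w,X_0\rangle_0 .$$
The function $y\mapsto S_nX_0(wy)$ has bounded oscillation, so (4.4) proves the Claim.

Claim 2 implies that $\mathrm{osc}_jv_0\le C$ for all $j$. It also implies that $c_0\le Cn$, because $\int(S_nX_0)^2d\mu_0=n|X_0|^2$.

Put $\ell_t=1+tv_0/2\in F_n$. Then $\ell_t=\delta_t+O(t)$ and $\ell_t^*=\ell_t^\dagger$. Recall from ergodic optimization [J] that $\frac1n\min S_nX\to-\beta$. Since $s<s_*$, there is $a>0$ such that $a\le\ell_t\le1/a$ for large $n$ and $0\le t\le s/n$. Consequently $G_t=X_0/\ell_t^2\in F_n$ satisfies
$$\sum_j\mathrm{osc}_j(G_t^2)\le C\sum_j\mathrm{osc}_jX_0+Cnt\le C. \tag{4.5}$$
By Claim 1, the same holds for $G_t^*$.

Let $K=1+a^{-2}\sup_n\max(\|X_0\|_\infty,\|X_0^*\|_\infty)$. Suppose that $\gamma$ is defined on $[0,t_1]\subset[0,s/n]$, and that on this interval
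$$\|X_t\|_\infty\le K,\qquad\|X_t^*\|_\infty\le K. \tag{4.6}$$
We will improve these bounds. By (4.6) and Claim 1, Lemma 4.2 applies along both $\gamma$ and $\gamma^*$. In particular $\psi_t$ and $\psi_t^*$ are $O(n)$. By (4.3) and $\mu_t(v_t)=0$,
$$\dot c_t=\int v_t(2\dot v_t+v_t^2)\,d\mu_t=\int v_t\big(\psi_t+(\psi_t^*)^\dagger\big)\,d\mu_t\le Cn\sqrt{c_t}.$$
Hence $\sqrt{c_t}\le\sqrt{c_0}+C$, and so $c_t\le Cn$.

Now (4.3) gives $|\ddot\varphi_t|\le Cn\varphi_t$. Taylor's formula yields
$$|\varphi_t-\ell_t|\le Cnt^2\max_{[0,t]}\varphi .$$
Since $nt^2\le s^2/n$, the function $\varphi$ is uniformly bounded for large $n$, and
$$\varphi_t=\ell_t+O(t). \tag{4.7}$$

Next put $Y_t=\rho_tX_t-X_0$. By (4.7), $X_t=G_t+O(t+\|Y_t\|_\infty)$. In (4.2), split $X_t^2=G_t^2+(X_t^2-G_t^2)$. Apply Lemma 4.2(2) and (4.5) to the first term, and Lemma 4.2(1) to the second. We get
$$\|\dot Y_t\|_\infty\le C+Cn\big(t+\|Y_t\|_\infty\big)\le C+Cn\|Y_t\|_\infty .$$
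Since $Y_0=0$ and $nt\le s$, Gronwall's inequality gives $Y_t=O(t)$. Therefore
$$X_t=X_0/\ell_t^2+O(t), \tag{4.8}$$
and the same holds for $\gamma^*$.

For large $n$, this improves (4.6) from $K$ to $K-\frac12$. As long as (4.6) holds, $\gamma$ stays in the compact set $\{B\in\mathcal N_n:\|B-\gamma(0)\|_\infty\le Ks/n\}$. By continuity, $\gamma$ is therefore defined and satisfies (4.6) on all of $[0,s/n]$.

The second and third estimates of the theorem follow from (4.8) and (4.7). The first follows by integration, since $\int_0^t\delta_r^{-2}dr=t/\delta_t$. ∎

### 4.4. Blow-up of the velocity and exit from Hölder balls

*Proof of Theorem 1.3(2).* We have $\min\delta_{s/n}\to1-s/s_*$, so part (1) gives the upper bound.

For the lower bound let $m=\lfloor\sqrt n\rfloor$. Choose $x$ whose first $m$ symbols are those of a maximum point of $|X|$, and such that $T^mx$ minimizes $S_{n-m}X$. Then $|X^{(n)}(x)|\to\|X\|_\infty$ and $\delta_{s/n}(x)\to1-s/s_*$. ∎

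*Proof of Theorem 1.3(3).* We return to the original exponent, for which $\|X^{(n)}\|_\alpha\le\|X\|_\alpha$. Put
$$E_t=\gamma_n(t)-A^{(n)}-tX^{(n)}\in F_n,\qquad U=X^{(n)}S_nX^{(n)} .$$
By part (1), $E_t=-\frac12t^2U+O(t^2)$ for $0\le t\le n^{-2}$.

We have $\|U\|_\infty\le Cn$, and $\mathrm{var}_kU\le C(n\theta^k+n-k)$ for $k<n$. Since $\mathrm{var}_kE_t=0$ for $k\ge n$, it follows that $\|E_t\|_\alpha\le Ct^2\theta^{-n}$.

Conversely, fix $j$. Let $x$ and $y$ share their first $n-j$ symbols with a maximum point of $|X|$. Let $T^{n-j}x$ maximize $S_jX$, and let $T^{n-j}y$ minimize it. Since $\max S_jX\ge0$ and $\min S_jX\le-j\beta$,
$$\liminf_n|U(x)-U(y)|\ge\|X\|_\infty(j\beta-C),$$
with $C$ independent of $j$. Fixing $j$ large enough, we obtain $\mathrm{var}_{n-j}E_t\ge t^2$ for large $n$. Thus $\|E_t\|_\alpha\ge\theta^jt^2\theta^{-n}$.

So $\|E_t\|_\alpha$ is comparable to $t^2\theta^{-n}$ on $[0,n^{-2}]$, while $\|tX^{(n)}\|_\alpha\le Cn^{-2}$ there. The statement follows. ∎

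## 5. On the exact lifespan for a family of Bernoulli probabilities

This section proves Theorem 1.4. We must follow the geodesic beyond the range of Theorem 1.3, where its velocity is no longer uniformly bounded.

Let $k(e)$ be the number of zeros in a word $e$. The curves $\gamma=\gamma_n$ and $\gamma^*$ have the same initial data, so they coincide and $\psi^*=\psi$. The vector $X$ is tangent to a curve of Bernoulli probabilities, so $v_0=S_nX$. For words $e$ of length $n$, this means that
$$\varphi_0(e)=1,\qquad\dot\varphi_0(e)=\tfrac12\big(k(e)-(1-\eta)n\big).$$

Two words are *neighbors* if they have the same length and differ in exactly one place. For neighbors $e,\tilde e$ of length $n$ with $k(e)=k(\tilde e)+1$, consider the Wronskian
$$W(e,\tilde e)=\varphi(\tilde e)\dot\varphi(e)-\varphi(e)\dot\varphi(\tilde e).$$
Its initial value is $\frac12$, and
$$\frac{\varphi_t(\tilde e)}{\varphi_t(e)}=1-\int_0^t\frac{W_r(e,\tilde e)}{\varphi_r(e)^2}\,dr. \tag{5.1}$$
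Put $\omega_t=\varphi_t(1^n)$. For a word $e$ of any length, define the weight
$$D_t(e)=n\omega_t+k(e)+1 .$$
Changing, adding or deleting one letter changes $D$ by a factor at most $2$.

**Proposition 5.1.** *There are $0<\eta_0\le\epsilon\le1/100$ such that the following holds for $\eta\le\eta_0$ and large $n$. For all $t\in[0,\tau_n)\cap[0,3/n]$, all words $e$ of length $n$ and all pairs $(e,\tilde e)$ as above,*
$$|\dot\varphi_t(e)-\dot\varphi_0(e)|\le\epsilon n,\qquad\big|W_t(e,\tilde e)-\tfrac12\big|\le\frac1{4D_t(e)}. \tag{5.2}$$

*Proof.* Let $\eta\le\epsilon\le1/100$, and assume that (5.2) holds on $[0,t_1]$ with $t_1\le3/n$. By continuity, it suffices to show that it holds there with both right sides halved. In this proof $C$ and the constants in $\asymp$ are absolute.

By (5.2), $W\in[\frac14,\frac34]$ and $-0.51n\le\dot\omega\le-0.48n$. Hence $D\le2n+1$ on words of length at most $n$, and $\dot D\le-n^2/4$. In particular,
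$$\int_0^tD_r^{-q}\,dr\le Cn^{-2}D_t^{1-q},\qquad q=2,3. \tag{5.3}$$

**Claim 1.** We have $\varphi_t(e)-\varphi_t(\tilde e)\asymp t$. Moreover $\varphi(e)\le CD(e)/n$ for all $e$, and $\varphi(e)\asymp D(e)/n$ if $k(e)\ge1$.

By (5.1), the difference is comparable to $\varphi_t(e)\int_0^t\varphi_r(e)^{-2}dr$. If $k(e)\le n/2$, then $\dot\varphi(e)\in[-n,-n/5]$, so this quantity is comparable to $(1-\varphi_t(e))/n\asymp t$. If $k(e)>n/2$, then $\varphi(e)\in[\frac15,2]$, and it is again comparable to $t$.

Summing along a chain of neighbors gives $\varphi_t(e)-\omega_t\asymp k(e)t$. For $t\le1/n$ we have $\omega_t\ge0.49$, and otherwise $t\asymp1/n$. In both cases $n\varphi_t(e)\asymp n\omega_t+k(e)$. This proves Claim 1.

For a word $w$ of length $n-1$, put
$$b(w)=\eta\varphi(1w)^2+(1-\eta)\varphi(0w)^2,\qquad p(w)=e^{\gamma(t)(1w)},\qquad V=\mathscr L_t(X_t^2).$$
By (4.1), $p(w)=\eta\varphi(1w)^2/b(w)$, which is at most $\eta$ by Claim 1. Since $\mathscr L_tX_t=0$, we have $V(w)=p(w)(1-p(w))(X_t(0w)-X_t(1w))^2$. Also
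$$X_t(0w)-X_t(1w)=v_t(0w)-v_t(1w)=\frac{2W(0w,1w)}{\varphi(0w)\varphi(1w)} .$$
Hence
$$V(w)=4\eta(1-\eta)\,W(0w,1w)^2/b(w)^2 .$$

**Claim 2.** For neighbors $w,\tilde w$ of length $n-1$, with $D=D_t(w)$,
$$|V(w)-V(\tilde w)|\le C\eta n^4D^{-5},\qquad|p(w)-p(\tilde w)|\le C\eta D^{-2}.$$

By Claim 1, $b\asymp D^2/n^2$ and $|b(w)-b(\tilde w)|\le CD/n^2$. By (5.2), the two Wronskians differ by at most $C/D$. This gives the first bound.

Likewise, the integrands in (5.1) for the pairs $(0w,1w)$ and $(0\tilde w,1\tilde w)$ differ by at most $Cn^2D_r^{-3}$. By (5.3), the ratio $z(w)=\varphi(1w)/\varphi(0w)\in(0,1]$ therefore satisfies $|z(w)-z(\tilde w)|\le CD^{-2}$. Since $p=\eta z^2/(\eta z^2+1-\eta)$, the second bound follows.

Now freeze $t$. On $F_{n-1}$, the operator $\mathscr L_t$ is the transition operator of a Markov chain $(w_m)$ on words of length $n-1$, and $\mu_t$ is stationary for it. One step prepends a letter, which is $1$ with probability $p(w_m)\le\eta$, and deletes the last letter. Let $\mathbb E$ denote the expectation when $w_0=w$.

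**Claim 3.** For $0\le m\le n-1$ and $q=3,5$, we have $\mathbb E\,D(w_m)^{-q}\le C(D(w)+m)^{-q}$.

If $m\le k(w)/2$, then $D(w_m)\ge D(w)-m\ge(D(w)+m)/3$.

Otherwise $D(w)+m\le n\omega+1+3m$. Outside an event of probability at most $2^m\eta^{m/2}\le5^{-m}$, at least half of the $m$ new letters are zeros, and then $D(w_m)\ge(D(w)+m)/6$. On the exceptional event, $D(w_m)\ge n\omega+1\ge(D(w)+m)/(1+3m)$. Since $5^{-m}(1+3m)^5$ is bounded, Claim 3 follows.

**Claim 4.** If $\eta$ is smaller than an absolute constant, then for neighbors $w,\tilde w$
$$|\psi(w)-\psi(\tilde w)|\le C\eta n^4D(w)^{-4},\qquad|\psi(w)|\le C\eta n^4D(w)^{-3}.$$

Let $\Lambda$ be the maximum of $D(w)^4|\psi(w)-\psi(\tilde w)|$ over all ordered pairs of neighbors. Obtain $\tilde w_m$ from $\tilde w$ by using the same new letters as for $w_m$. The words $w_m$ and $\tilde w_m$ are neighbors or equal, and they are equal for $m=n-1$.

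The equation $\psi=V-\mu_t(V)+\mathscr L_t\psi$ gives
$$\psi(w)-\psi(\tilde w)=\mathbb E\big[\psi(w_1)-\psi(\tilde w_1)\big]+V(w)-V(\tilde w)+\big(p(w)-p(\tilde w)\big)\big(\psi(1\tilde w)-\psi(0\tilde w)\big),$$
where $\psi$ reads only the first $n-1$ letters of its argument. Iterating and using Claims 2 and 3, we get
$$|\psi(w)-\psi(\tilde w)|\le C\eta(n^4+\Lambda)\sum_{m=0}^{n-2}\mathbb E\,D(w_m)^{-5}\le C\eta(n^4+\Lambda)D(w)^{-4}.$$
Thus $\Lambda\le C\eta(n^4+\Lambda)$, which gives the first bound for small $\eta$.

Changing the ones of $w$ into zeros one at a time, we deduce
$$|\psi(w)-\psi(0^{n-1})|\le C\eta n^4D(w)^{-3}.$$
Stationarity and Claim 3 with $m=n-1$ give $\mu_t(D^{-3})\le Cn^{-3}$. Since $\mu_t(\psi)=0$, it follows that $|\psi(0^{n-1})|\le C\eta n$. As $D\le2n+1$, this proves the second bound.

We can now improve (5.2). Its first inequality gives, for large $n$,
$$c_t=4\int\dot\varphi_t^2\,d\mu_0\le2n\eta(1-\eta)+8\epsilon^2n^2\le9\epsilon^2n^2 .$$
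Use (4.3) together with Claims 1 and 4, noting that $c_t$ cancels in $\dot W$. We obtain
$$|\ddot\varphi(e)|\le C\eta n^3D(e)^{-2}+C\epsilon^2n^2,\qquad|\dot W(e,\tilde e)|\le C\eta n^2D(e)^{-2}.$$
Integrating with (5.3),
$$|\dot\varphi_t(e)-\dot\varphi_0(e)|\le C(\eta+\epsilon^2)n,\qquad\big|W_t(e,\tilde e)-\tfrac12\big|\le C\eta/D_t(e).$$
Choose first $\epsilon$ and then $\eta_0$ small enough. Both bounds are then at most half of those in (5.2). ∎

*Proof of Theorem 1.4.* Here $\beta=1-\eta$, and Theorem 1.3 gives $\liminf n\tau_n\ge s_*$.

By Proposition 5.1, $\dot\omega\le-0.48n$ on $[0,\tau_n)\cap[0,3/n]$. Since $\omega_0=1$ and $\omega$ stays positive, we must have $\tau_n\le3/n$. Hence, for $s<s_*$ and large $n$,
$$n\tau_n\le s+\omega_{s/n}/0.48 .$$
By (4.7), $\omega_{s/n}\to1-s/s_*$. Letting $n\to\infty$ and then $s\uparrow s_*$ gives $\limsup n\tau_n\le s_*$. ∎

## 6. Appendix - On the projection onto the kernel of the Ruelle operator

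We prove Lemma 4.2. Part (1) is Doeblin's argument. The telescoping in part (2) is of the kind used for concentration inequalities, as in [CG].

*Proof of (1).* We have $\mathscr L_B^nf(y)=\sum_{|w|=n}e^{S_nB(wy)}f(w)$. The weights sum to $1$. By (4.4) they are at least $a\mu_A[w]$, where $a=e^{-K}/C$.

So $\mathscr L_B^n$ multiplies $\max f-\min f$ by at most $1-a$ on $F_n$, while $\mathscr L_B$ does not increase this quantity. Therefore
$$\|\mathscr L_B^kf-\mu_B(f)\|_\infty\le2(1-a)^{\lfloor k/n\rfloor}\|f\|_\infty .$$
Sum over $k$ and use (2.1). ∎

*Proof of (2).* Suppose first that $B=A$. By (2.1),
$$\|Q_Af\|_\infty\le\sum_{k\ge0}\mathrm{osc}_1(\mathscr L_A^kf).$$
Fix $k$ and points $x,y$ that differ only in the first coordinate. Define $g\in F_k$ by $g(w)=f(wy)$. Then
$$\mathscr L_A^kf(y)=\mathscr L_A^kg(y),\qquad|\mathscr L_A^kf(x)-\mathscr L_A^kg(x)|\le\mathrm{osc}_{k+1}f .$$

Write $g=g^{(0)}+\sum_{j=1}^kh_j$, where $h_j=g^{(j)}-g^{(j-1)}\in F_j$ satisfies $\|h_j\|_\infty\le\mathrm{osc}_jf$. We have
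$$\mathscr L_A^jh_j=\sum_{|w|=j}h_j(w)\,\mu_A[w]\,g_w,$$
so (4.4) gives $\|\mathscr L_A^jh_j\|_\alpha\le C\,\mathrm{osc}_jf$. Applying Lemma 2.1(2) to the remaining $k-j$ iterates yields
$$\mathrm{osc}_1(\mathscr L_A^kf)\le\mathrm{osc}_{k+1}f+C\sum_{j=1}^k\lambda^{k-j}\mathrm{osc}_jf .$$
Summing over $k$ proves the case $B=A$.

For general $B$, put $Z=Q_Af\in F_n$. Since $f-Z\in\mathcal C$, we have $Q_Bf=Q_BZ$. Moreover
$$\|\mathscr L_BZ\|_\infty=\|(\mathscr L_B-\mathscr L_A)Z\|_\infty\le C\|Z\|_\infty/n .$$
By (2.1) and part (1),
$$\|Q_BZ\|_\infty\le2\|Z\|_\infty+2\|R_B\mathscr L_BZ\|_\infty\le C\|Z\|_\infty .$$
The case $B=A$ bounds $\|Z\|_\infty$, which completes the proof. ∎
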